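# All-or-Nothing Learning of Nearly Balanced Rules by Soft Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a Soft Margin Classifier (SMC) without bias stops learning when the teacher's average stability $m$ tends to zero. The patterns are Gaussian, the rule is the sign of a polynomial of odd degree, such as the reversed wedge, and both the dimension $N$ and the number $\alpha$ of examples per dimension diverge. We orient the teacher so that its stabilities have a finite upper edge $\Delta$. For every slack exponent $k>1$, the SMC reduces to Hebb's rule and needs $\alpha$ of order $1/m^2$. For $k=1$, $m>0$ and $\ln\alpha=o(N)$, the overlap with the teacher instead jumps from 0 to 1 at $\alpha_c=\Delta^2/[m^2\ln(1/m^2)]$. In this regime no convex non-increasing loss with weight decay has a lower threshold, even if it is chosen after seeing the data, and the best convex loss has threshold $\alpha_c/2$. At $m=0$, the SMC with $k=1$ and $e^{cN}$ examples finds the teacher's direction with limiting probability $H(\Delta/\sqrt c)$, where $H$ is the Gaussian tail, and otherwise its overlap vanishes. The proofs do not use replicas.

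## I. Introduction

A perceptron with weights $\mathbf w\in\mathbb R^N$ assigns the class $\mathrm{sign}(\mathbf w\cdot\mathbf x)$ to a pattern $\mathbf x$. Given $M=\alpha N$ examples $(\mathbf x_\mu,\tau_\mu)$, the Soft Margin Classifier [1] minimizes

$$
\tfrac12|\mathbf w|^2+C\sum_{\mu=1}^M(1-\tau_\mu\mathbf w\cdot\mathbf x_\mu)_+^k .\tag{1}
$$

For $k\ge1$ this cost has a unique minimizer, whether or not the examples are separable.

Risau-Gusman and Gordon [2] used the replica method to compute the learning curves of (1) for Gaussian patterns and teachers $\tau=\mathrm{sign}\,\mathcal P(\mathbf w_0\cdot\mathbf x)$, with $\mathcal P$ a polynomial. They found that the student eventually aligns with $\pm\mathbf w_0$, according to the sign of the teacher's average stability $m$. We call a rule *balanced* if $m=0$. Their example is the reversed wedge [3] of width $\delta_c=\sqrt{2\ln2}$, for which they obtained zero overlap at every finite $\alpha$, with $k=1$ and $k=2$. They suggested that exponents $k>2$ might learn such rules from higher moments.

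Equations of this kind have since been proved for broad classes of convex losses [4,5]. The closest results to ours are those of Taheri, Pedarsani and Thrampoulidis [5]. At fixed $\alpha$ and fixed $m\ne0$, they bound the overlap attainable with convex losses in terms of a Fisher information. They deduce that least squares is nearly optimal for logistic labels with a weak signal. The loss that matches their bound is not known to be convex in general, and their comparison with least squares requires a smooth positive density of stabilities. The wedge has no such density. For that rule with binary weights, the threshold of message passing diverges at $\delta_c$ [6]. Methods based on third moments still recover $\mathbf w_0$ at $\delta_c$ from polynomially many examples [7].

Here we ask what happens to the SMC's learning curve as the rule becomes balanced. One might expect the weights to shrink, the cost to become quadratic, and the student to follow Hebb's rule. We prove this for every $k>1$, so the exponents $k>2$ do not help, however fast $\alpha$ diverges. For $k=1$ the expectation fails. The student locks onto the *edge* of the distribution of stabilities, in a sharp transition that occurs while the Hebbian overlap still tends to zero. We also find the exact thresholds of the best convex and the best convex non-increasing losses.

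Section II defines the model and the limit considered. Section III gives the learning curves, and Section IV optimizes over the loss. Section V explains the mechanism, and Section VI concludes. The theorems are proved in the Appendix.

## II. The nearly balanced limit

As in [2], the patterns are independent with law $\mathcal N(0,I/N)$, and $|\mathbf w_0|=\sqrt N$. Put $\mathbf u_\mu=\sqrt N\tau_\mu\mathbf x_\mu$ and take the first axis along $\mathbf w_0$. Then $\mathbf u_\mu=(s_\mu,\mathbf z_\mu)$, where $\mathbf z_\mu$ is standard Gaussian in $\mathbb R^{N-1}$ and independent of the teacher's stability $s_\mu$.

Let $G$ denote a standard Gaussian variable, $\varphi$ its density, and $H(x)=P(G>x)$. The density of $s$ and its mean are

$$
\rho(s)=\varphi(s)\big[\mathbf 1_{\mathcal P(s)>0}+\mathbf 1_{\mathcal P(-s)<0}\big],\qquad m=\int s\rho(s)\,ds .
$$

All our results are stated under the following assumption.

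**Assumption.** We consider a sequence of problems, indexed by $n$, along which $N\to\infty$ and $\alpha\to\infty$. The polynomials $\mathcal P_n$ converge coefficientwise to a polynomial that defines a balanced rule. All of them, including the limit, have the same odd degree, real simple zeros, and a negative leading coefficient.

The sign of the leading coefficient only fixes the orientation of $\mathbf w_0$. No relation is imposed between $N$, $\alpha$ and $m$, so the usual order of limits, with $N\to\infty$ first, is covered. We mostly omit the index $n$.

Let $\Delta_n$ be the largest modulus of a zero of $\mathcal P_n$. Then $\Delta_n\to\Delta>0$. The variable $|s|$ has the law of $|G|$. Also $\rho\le2\varphi$, and $\rho\ge\varphi$ on an interval of fixed length ending at $\Delta_n$. Writing $K$ for positive constants independent of $n$, we have

$$
s\le\Delta_n,\qquad P(s\ge\Delta_n-x)\ge\frac{\min(x,1)}K,\qquad P(s\le-\Delta_n-x)=2H(\Delta_n+x)\quad(x\ge0).\tag{2}
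$$

The stabilities thus have a hard upper edge and a Gaussian lower tail.

Write $E_M$ and $P_M$ for averages and frequencies over the training set. For a convex loss $\ell:\mathbb R\to\mathbb R$ and $\lambda>0$, let $\hat{\mathbf v}$ minimize

$$
F(\mathbf v)=E_M\,\ell(\mathbf v\cdot\mathbf u)+\tfrac\lambda2|\mathbf v|^2 .\tag{3}
$$

The SMC corresponds to $\mathbf v=\mathbf w/\sqrt N$, $\ell(h)=(1-h)_+^k$ and $\lambda=1/(C\alpha)$. We decompose $\mathbf v=(a,b\mathbf e)$, with $b\ge0$ and $|\mathbf e|=1$. The overlap $R$ is the value of $a/|\mathbf v|$ at $\hat{\mathbf v}$, with $R=0$ if $\hat{\mathbf v}=0$. The generalization error is $\epsilon_g=P(Rs+\sqrt{1-R^2}\,G<0)$.

Hebb's vector is $\bar{\mathbf u}=E_M\mathbf u=(\bar s,\bar{\mathbf z})$. Put

$$
\sigma=|\bar{\mathbf z}|,\qquad L=\sqrt{\ln\alpha},\qquad \Theta=L\,\bar s/\sigma .
$$

The variable $\Theta$ controls the transition. Since $M\sigma^2$ is chi-square with $N-1$ degrees of freedom, $\sigma\sqrt\alpha\to1$ in probability. Hence

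$$
\Theta=(1+o_P(1))\Big[m\sqrt{\alpha\ln\alpha}+G_n\sqrt{\ln\alpha/N}\Big],\tag{4}
$$

where $G_n=\sqrt M(\bar s-m)$ converges in law to $G$. Similarly, the Hebbian overlap $R_H=\bar s/|\bar{\mathbf u}|$ satisfies

$$
R_H=\frac{m\sqrt\alpha}{\sqrt{1+m^2\alpha}}+o_P(1).\tag{5}
$$

We write "whp" for "with probability tending to one". The statement "whp, $X$ implies $Y$" means that the probability that $X$ holds and $Y$ fails tends to zero.

## III. Learning curves

**Theorem 1.** *Consider the SMC with $k$ fixed and $C$ bounded away from zero. Fix $\varepsilon>0$.*

*(a) If $k>1$, then whp the angle between $\hat{\mathbf v}$ and $\bar{\mathbf u}$ is at most $\varepsilon$.*

*(b) If $k=1$ and $\theta<\Delta$, then whp $\Theta\le\theta$ implies the same conclusion.*

*(c) If $k=1$ and $\Delta<\theta<\theta'$, then whp $\Theta\ge\theta$ implies $R\ge1-\varepsilon$, and $\theta\le\Theta\le\theta'$ implies*

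$$
\left|\frac{\ln(1-R^2)}{\ln\alpha}+1-\frac{\Delta^2}{\Theta^2}\right|\le\varepsilon .\tag{6}
$$

The learning curves below follow by inserting (4) and (5).

### A. Nearly balanced rules

Suppose that $m\ne0$ and $\ln\alpha=o(N)$. If $k>1$, or if $k=1$ and $m<0$, the SMC follows the smooth curve (5).

Now take $k=1$ and $m>0$, and define

$$
\alpha_c=\frac{\Delta^2}{m^2\ln(1/m^2)} .\tag{7}
$$

If $\alpha/\alpha_c\to r\in(0,\infty)$, then $\Theta\to\Delta\sqrt r$ and $R_H\to0$. Therefore, in probability,

$$
R\to0\quad\text{if }r<1,\qquad\qquad R\to1\ \text{ and }\ 1-R^2=\alpha^{-(1-1/r)+o(1)}\quad\text{if }r>1.\tag{8}
$$

The learning curve is a step. Beyond it, the exponent grows continuously from 0 towards the value 1 found in [2] for a fixed unrealizable rule.

### B. Balanced rules

Suppose that $m=0$ and $\ln\alpha/N\to c\in[0,\infty]$. For $k>1$, we have $R\to0$. For $k=1$, the overlap converges in law to a variable with values 0 and 1:

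$$
R\to\begin{cases}1&\text{with probability }H(\Delta/\sqrt c),\\[2pt]0&\text{otherwise.}\end{cases}\tag{9}
$$

The probability of learning is zero for subexponential training sets and rises to $1/2$ as $c\to\infty$. For $c>0$ the overlap is not self-averaging.

### C. The reversed wedge

In our orientation, opposite to that of [2], the wedge is $\mathcal P(z)=-z(z^2-\delta^2)$. It has

$$
\Delta_n=\delta,\qquad m=\sqrt{2/\pi}\,\big(1-2e^{-\delta^2/2}\big)\sim\sqrt{2/\pi}\,\delta_c(\delta-\delta_c).
$$

The step occurs for wedges slightly wider than critical, at

$$
\alpha_c\sim\frac{\pi}{4(\delta-\delta_c)^2\,\ln[1/(\delta-\delta_c)]} .
$$

There $\epsilon_g$ drops from $1/2$ to $2H(\delta_c)\approx0.239$. Slightly narrower wedges have the Hebbian learning curve.

## IV. Optimization of the loss

We now allow any convex loss and any weight decay in (3). The next theorem holds on a single event, so both may be chosen using the training set, or even using $\mathbf w_0$.

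**Theorem 2.** *Fix $\varepsilon>0$ and $\theta\ge0$. Whp, the following hold simultaneously for all convex $\ell$ and all $\lambda>0$.*

*(a) If $\theta<\Delta$, $\Theta\le\theta$ and $\ell$ is non-increasing, then $R<\varepsilon$.*

*(b) If $\theta<\Delta/\sqrt2$, $\Theta\ge-\theta$ and $\ell$ is non-increasing, then $R>-\varepsilon$.*

*(c) If $\theta<\Delta/\sqrt2$ and $|\Theta|\le\theta$, then $|R|<\varepsilon$.*

The constant in (a) is sharp by Theorem 1. The other two are attained by the losses

$$
\ell_\pm(h)=-h+\sqrt\alpha\,(\pm h-1)_+ .
$$

The loss $\ell_-$ is non-increasing. It is a penalized variant of the linear program used by Montanari, Zhong and Zhou [8] for the negative perceptron.

**Theorem 3.** *Fix $\varepsilon>0$ and $\theta>\Delta/\sqrt2$. With $\ell=\ell_\pm$ and $\lambda=1/\alpha$, whp $\pm\Theta\ge\theta$ implies $\pm R\ge1-\varepsilon$.*

For $m\ne0$ and $\ln\alpha=o(N)$, the values of $\alpha$ needed for learning are therefore as follows.

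| Loss | $m>0$ (wide wedge) | $m<0$ (narrow wedge) |
|---|---|---|
| SMC, $k>1$ | order $1/m^2$ | order $1/m^2$ |
| SMC, $k=1$ | $\alpha_c$ | order $1/m^2$ |
| Best convex non-increasing | $\alpha_c$ | $\alpha_c/2$ |
| Best convex | $\alpha_c/2$ | $\alpha_c/2$ |

Each entry containing $\alpha_c$ is a sharp threshold. At any smaller fixed multiple of $\alpha_c$, every loss in the class gives $R\to0$. At any larger one, some loss in the class gives $|R|\to1$.

For $m=0$ and $\ln\alpha/N\to c$, the supremum of $|R|$ over all convex losses and all $\lambda$ converges in law. It tends to 1 with probability $2H(\Delta/\sqrt{2c})$, and to 0 otherwise. In particular, no convex loss learns a balanced rule when $\alpha$ diverges subexponentially in $N$.

## V. Discussion

The thresholds have a simple informal explanation. For $k=1$,

$$
(1-h)_+=1-h+(h-1)_+ .
$$

The linear term alone gives Hebb's rule [9]. The last term corrects it using only the patterns beyond the margin, in line with the description of the SMC as a cropped mean in [10].

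For a nearly balanced rule, the linear term is of order $\alpha^{-1/2}$, up to logarithms. The student can therefore afford to leave only a fraction of about $\alpha^{-1/2}$ of the patterns beyond the margin. The corresponding Gaussian quantile is $L$, whereas that of the teacher's stability is only $\Delta$. For $a\ge0$, the student effectively solves

$$
\text{maximize}\quad a\bar s+b\sigma\qquad\text{subject to}\quad a\Delta+bL\le1 .
$$

The feasible region is a triangle, and the optimum moves from one vertex to another at $\Theta=\Delta$. A steep penalty lowers the affordable fraction to about $1/\alpha$ and replaces $L$ by $\sqrt2L$. This is the origin of the factor 2 in the table. When $k>1$, the curvature of the loss at zero stops the weights from growing long before the margin matters.

Theorem 2 rests on a comparison that does not involve the loss. Below the threshold, we match each vector correlated with the teacher to a shorter vector orthogonal to it, whose training margins are at least as good in the sense of majorization. The optimality of $k=1$ obtained in this way differs from its worst-case optimality for margin error bounds [11]. It concerns a given family of distributions and includes the exact constant.

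## VI. Conclusion

Close to a balanced rule of odd degree, the exponent $k=1$ is singular. On one side of the balanced point it gains a logarithmic factor over every fixed $k>1$, through an all-or-nothing transition. Other convex losses gain at most a further factor 2.

These statements are asymptotic, and the error terms in our proofs decay only as powers of $1/\ln\alpha$. We have not determined the width of the transition or the overlap at $\alpha/\alpha_c\to1$. The effect of a bias is also left open.

## Appendix

Throughout, $n$ is large and we work on events of probability tending to one. On these events, the $o(1)$ terms are uniform in all quantified variables.

### A. Preliminaries

Put $p_*=L^4/\alpha$.

**Lemma 1.** *Whp, every intersection $S$ of at most two closed half-spaces with $P(S)\ge p_*$ satisfies $P_M(S)\ge(1-4/L)P(S)$.*

*Proof.* For a class of sets with growth function $\Pi$, the Vapnik–Chervonenkis relative deviation inequality [12] states that

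$$
\Pr\Big[\sup_S\frac{P(S)-P_M(S)}{\sqrt{P(S)}}>x\Big]\le4\,\Pi(2M)\,e^{-Mx^2/4}.
$$

By Sauer's lemma, $\Pi(2M)\le(2e\alpha)^{2(N+1)}\le e^{3NL^2}$. Take $x=4L/\sqrt\alpha$. ∎

Let $\boldsymbol\xi=\bar{\mathbf z}/\sigma$. The centered vectors $\mathbf z_\mu-\bar{\mathbf z}$ are jointly independent of $\bar{\mathbf z}$. After adjoining an independent variable $\bar g\sim\mathcal N(0,1/M)$, we may therefore write

$$
\boldsymbol\xi\cdot\mathbf z_\mu=g_\mu+\sigma-\bar g,\qquad|\sigma-\bar g|\le2/\sqrt\alpha\ \text{ whp},\tag{10}
$$

where the $g_\mu$ are independent standard Gaussians, independent of the stabilities. The variables $\chi_\mu^2=s_\mu^2+g_\mu^2$ are independent and chi-square with two degrees of freedom, and

$$
|\bar{\mathbf u}\cdot\mathbf u_\mu|\le|\bar{\mathbf u}|\,(\chi_\mu+1).\tag{11}
$$

For a random variable $X$, define its upper tail average by

$$
U_p(X)=\min_t\{t+p^{-1}E(X-t)_+\}.
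$$

For $\mathbf h\in\mathbb R^M$ we use the empirical law of its entries. If $p=j/M$, then $U_p(\mathbf h)$ is the mean of the $j$ largest entries, and the minimum is attained when $t$ is the $j$th largest.

Let $t_p=H^{-1}(p)$ and $\Gamma(p)=U_p(G)=\varphi(t_p)/p$. As $p\to0$,

$$
t_p=\sqrt{2\ln(1/p)}+o(1),\qquad\Gamma(p)=\sqrt{2\ln(1/p)}+o(1).\tag{12}
$$

In particular, $\Gamma(p_*)=\sqrt2L+o(1)$. We write $p'=\max(p,p_*)$.

### B. Comparison with a vector orthogonal to the teacher

Let $Z$ be the matrix with rows $\mathbf z_\mu$. We first perturb $\boldsymbol\xi$ to remove its extreme margins. This is a version of Kashin's representation (see [13]).

**Lemma 2.** *Whp there is a vector $\mathbf e_*$ with $|\mathbf e_*-\boldsymbol\xi|\le2L^{-5/4}$ such that $U_p(\pm Z\mathbf e_*)\le\Gamma(p')+o(1)$ for all $p=j/M\in(0,2/3]$.*

*Proof.* Let $Y$ be a closed set of unit vectors in $\mathbb R^M$, and let $w(Y)=E\max_{\mathbf y\in Y}\mathbf g\cdot\mathbf y$. Gordon's theorem [14] gives

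$$
\min_{\mathbf y\in Y}|Z^{T}\mathbf y|\ge\sqrt{N-2}-w(Y)-x
$$

with probability at least $1-e^{-x^2/2}$.

Let $Y$ consist of the unit vectors with $\|\mathbf y\|_1\le\sqrt N/(8L)$. Split each $g_\mu$ at height $2L$ and use $E(|G|-t)_+^2\le4\varphi(t)/t^3$. This gives

$$
w(Y)\le\sqrt N/4+\big[M\,E(|G|-2L)_+^2\big]^{1/2}=(\tfrac14+o(1))\sqrt N .
$$

So whp the minimum is at least $\sqrt N/2$, and every $\mathbf y\in\mathbb R^M$ satisfies

$$
\sqrt N\,|\mathbf y|\le2|Z^T\mathbf y|+8L\|\mathbf y\|_1 .
$$

Both sides are support functions of compact convex sets. The resulting inclusion says that every $\mathbf d\in\mathbb R^M$ can be written as

$$
\mathbf d=Z\mathbf f+\mathbf q,\qquad|\mathbf f|\le2|\mathbf d|/\sqrt N,\qquad\|\mathbf q\|_\infty\le8L|\mathbf d|/\sqrt N .
$$

Let $\tilde{\mathbf g}$ be $\mathbf g$ with its entries clipped to $[-\sqrt2L,\sqrt2L]$, and take $\mathbf d=\mathbf g-\tilde{\mathbf g}$. Since $E|\mathbf d|^2\le N/L^3$, whp $|\mathbf d|\le\sqrt NL^{-5/4}$. Set $\mathbf e_*=\boldsymbol\xi-\mathbf f$. It is within the required distance of $\boldsymbol\xi$, and (10) gives $\|Z\mathbf e_*-\tilde{\mathbf g}\|_\infty=o(1)$. This proves the claim for $p\le p_*$.

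For $p_*\le p\le2/3$, whp the $j$ largest entries of $\pm\mathbf g$ exceed $-1$, so clipping does not raise them. Moreover, $U_p(\pm\mathbf g)$ is a $j^{-1/2}$-Lipschitz function of $\mathbf g$, with mean at most $\Gamma(p)$. By Gaussian concentration, the probability that it exceeds $\Gamma(p)+1/L$ for some such $p$ is at most

$$
2\sum_{j\ge NL^4}e^{-j/(2L^2)}\to0 .\qquad∎
$$

Write $\mathbf h(\mathbf v)=(\mathbf v\cdot\mathbf u_\mu)_{\mu\le M}$.

**Lemma 3.** *Fix $\varepsilon,B>0$ and $0<D<\Delta$. Whp the following holds for every unit vector $\mathbf v=(a,b\mathbf e)$ with $|a|\ge\varepsilon$, every $\nu$ with $|\nu|\le b+|a|B/L$, and every $p=j/M\in(0,2/3]$. If $a<0$ or $B\,\Gamma(p')\le DL$, then*

$$
U_p(\nu Z\mathbf e_*)\le U_p(\mathbf h(\mathbf v)).
$$

*Proof.* When $a<0$, replace $D$ by $2B$, so that $B\,\Gamma(p')\le DL$ holds in both cases. By (2), there are constants $D'>D$ and $\pi_0>0$ with $P(\mathrm{sign}(a)\,s\ge D')\ge\pi_0$. By (12), we can fix $p_0<\pi_0/2$ such that

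$$
t_{2p/\pi_0}\ge\Gamma(p)-\varepsilon(D'-D)/2\qquad\text{for all }p\le p_0 .
$$

Let $X=as+bG$, which has the law of $\mathbf v\cdot\mathbf u$.

*Case $p\le p_0$.* By independence, $P(X\ge|a|D'+b\,t_{2p'/\pi_0})\ge2p'$. By Lemma 1, at least $j$ training margins reach this level. Hence

$$
U_p(\mathbf h(\mathbf v))\ge b\,\Gamma(p')+|a|D+\varepsilon(D'-D)/2 .
$$

On the other hand, Lemma 2 gives $U_p(\nu Z\mathbf e_*)\le b\,\Gamma(p')+|a|D+o(1)$.

*Case $p_0\le p\le2/3$.* Here Lemma 2 gives $U_p(\nu Z\mathbf e_*)\le b\,\Gamma(p)+o(1)$. Since $EX^2=1$, Chebyshev's inequality and Lemma 1 show that the $j$th largest margin $t$ is at least $-2$. Lemma 1 also gives

$$
E_M(\mathbf v\cdot\mathbf u-t)_+\ge(1-4/L)\int_t^\infty\big(P(X\ge x)-p_*\big)_+dx=E(X-t)_+-o(1),
$$

where the last step uses Chebyshev's inequality again. Thus $U_p(\mathbf h(\mathbf v))\ge U_p(X)-o(1)$.

The densities $\rho$ converge almost everywhere and are dominated by $2\varphi$. At the cost of another $o(1)$, we may therefore give $s$ its limiting law, which is centered and nondegenerate. If $b>0$, Jensen's inequality is strict and gives $E(X-t)_+>E(bG-t)_+$ for every $t$. Hence $U_p(X)>b\,\Gamma(p)$. If $b=0$, this inequality reads $U_p(\pm s)>0$, which also holds. By continuity, the gap is bounded below on the compact set $\varepsilon\le|a|\le1$, $p_0\le p\le2/3$. ∎

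### C. Proof of Theorem 2

We use the classical majorization inequalities [15]. Suppose that, for every $j$, the sum of the $j$ smallest entries of $\mathbf h'$ is at least the corresponding sum for $\mathbf h$. Then $\sum\ell(h'_\mu)\le\sum\ell(h_\mu)$ for every convex non-increasing $\ell$. If the total sums are equal, the same holds for every convex $\ell$.

Suppose that $\hat{\mathbf v}$ violates one of the conclusions. Put $\mathbf v=\hat{\mathbf v}/|\hat{\mathbf v}|=(a,b\mathbf e)$ and $\mathbf h=\mathbf h(\mathbf v)$, so that $|a|\ge\varepsilon$. Fix $B>\theta$ and $D<\Delta$, with $B<D$ in case (a) and $\sqrt2B<D$ in cases (b) and (c).

The mean margin $\bar h=a\bar s+b\,\mathbf e\cdot\bar{\mathbf z}$ is at most $\sigma(b+|a|\theta/L)$. In case (c), this also bounds $|\bar h|$. With $\nu_0=b+|a|B/L$, Lemma 2 gives

$$
\nu_0\,\mathbf e_*\cdot\bar{\mathbf z}\ge\nu_0\sigma(1-2L^{-5/4})\ge\sigma\Big(b+\frac{|a|\theta}L\Big)+\frac{\sigma\varepsilon(B-\theta)}{2L}.\tag{13}
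$$

Let $\mathbf h'=\nu Z\mathbf e_*$. In cases (a) and (b), take $\nu=\nu_0$. In case (c), use (13) to choose $\nu\in[-\nu_0,\nu_0]$ with $\bar h'=\bar h$. We compare the sums of the $j$ smallest entries.

For $j\le2M/3$, apply Lemma 3 to $-\mathbf v$ and $-\nu$. Its hypothesis holds in case (a) because $-a<0$. In the other cases it holds because $\Gamma(p')\le\sqrt2L+o(1)$.

For $j=M$ there is nothing more to prove. For $2M/3<j<M$, put $p=1-j/M$. We need

$$
p\,[U_p(\mathbf h')-U_p(\mathbf h)]\le\bar h'-\bar h .\tag{14}
$$

In cases (b) and (c), Lemma 3 makes the left side non-positive. In case (a) it does so whenever $p\ge\alpha^{-1/2}L^{-3}$, because then $\Gamma(p')\le L+o(1)$. For smaller $p$, we have $U_p(\mathbf h')\le2L$ and $U_p(\mathbf h)\ge-2$. The left side of (14) is then at most $K\sigma/L^2$, which is below the surplus in (13).

The comparison is preserved by positive scaling. So the vector $|\hat{\mathbf v}|\,(0,\nu\mathbf e_*)$ has training loss no larger than that of $\hat{\mathbf v}$. Its norm is at most $(\sqrt{1-\varepsilon^2}+o(1))|\hat{\mathbf v}|<|\hat{\mathbf v}|$. This contradicts the minimality of $F(\hat{\mathbf v})$. None of the events used depends on $\ell$ or $\lambda$. ∎

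### D. Proof of Theorems 1(c) and 3

Consider $\ell(h)=-\omega h+A(h-1)_+$ with $\lambda=O(1/\alpha)$. The choice $(\omega,A)=(1,1)$ is the SMC with $k=1$, up to an additive constant. The choice $(1,\sqrt\alpha)$ is $\ell_+$. The choice $(-1,\sqrt\alpha)$ is $\ell_-$ after the change $\mathbf v\to-\mathbf v$.

Assume $\omega\Theta\ge\theta$, and define

$$
\Phi(\mathbf v)=E_M(\mathbf v\cdot\mathbf u-1)_+,\qquad\kappa=\frac{\omega\bar s-\lambda/\Delta_n}{\Delta_n}>0,\qquad T=\frac\sigma\kappa=(1+o(1))\frac{\Delta L}{|\Theta|}.
$$

Here we used $\lambda=o(\sigma/L)$. The vector $\mathbf v^\circ=(1/\Delta_n,\mathbf 0)$ has $\Phi(\mathbf v^\circ)=0$. With $y=a\Delta_n-1$, direct expansion gives

$$
F(\mathbf v^\circ)-F(\mathbf v)=\kappa y+\omega b\,\mathbf e\cdot\bar{\mathbf z}-A\Phi(\mathbf v)-\tfrac\lambda2|\mathbf v-\mathbf v^\circ|^2,\tag{15}
$$

$$
\mathbf v\cdot\mathbf u-1=y+b\,\mathbf e\cdot\mathbf z-a(\Delta_n-s).\tag{16}
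$$

From now on $a,b,\mathbf e,y$ refer to $\hat{\mathbf v}$, and $W=y+bT$.

**Upper bound on $b/a$.** If $\hat{\mathbf v}=\mathbf v^\circ$, then $R=1$. Otherwise (15) gives

$$
W>0,\qquad A\Phi(\hat{\mathbf v})\le\kappa W.\tag{17}
$$

On the set $S=\{\mathbf e\cdot\mathbf z\ge T+1,\ a(\Delta_n-s)\le b\}$, expression (16) is at least $W$. Hence $P_M(S)\le\kappa/A$, and Lemma 1 yields

$$
P\big(a(\Delta_n-s)\le b\big)\le\frac{\max(2\kappa/A,\ p_*)}{H(T+1)}.\tag{18}
$$

The right side tends to zero. If $T\le1$, this follows from $\kappa\to0$. If $T\ge1$, then $\kappa\le\sigma$, and the right side is at most

$$
\alpha^{-1/2+\Delta^2/(2\Theta^2)+o(1)}\quad(A=1),\qquad\qquad\alpha^{-1+\Delta^2/(2\Theta^2)+o(1)}\quad(A=\sqrt\alpha).
$$

These vanish for $\theta>\Delta$ and $\theta>\Delta/\sqrt2$ respectively.

If $a\le0$, the left side of (18) would equal 1. Thus $a>0$, and by (2), $b/a$ is at most $K$ times the right side. This proves $R\to1$, and hence Theorem 3. Since $1-R^2\sim(b/a)^2$, it also proves the upper bound on $1-R^2$ in (6).

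**Lower bound on $b/a$.** Let $\omega=A=1$. Fix $\theta_2>\theta_1\ge\theta$, and assume $\theta\le\Theta\le\theta_1$. Then $\kappa$ is of order $\alpha^{-1/2}/L$. Fix $0<\eta<\Delta^2/(2\theta_2^2)$, and put

$$
t=\Delta L/\theta_2,\qquad b_1=\alpha^{-1/2-\eta}e^{t^2/2},\qquad a_1=(1-b_1t)/\Delta_n,\qquad\mathbf v_1=(a_1,b_1\boldsymbol\xi).
$$

Both $b_1$ and $\alpha^{-1/2}/b_1$ decay as powers of $\alpha$, and $T-t\ge1$. By (10) and (16),

$$
\Phi(\mathbf v_1)\le E_M\big(b_1(g+1-t)-a_1(\Delta_n-s)\big)_+ .
$$

Since $\rho\le1$, integration over $s$ bounds the expectation of the right side by

$$
Kb_1^2\,E(G+1-t)_+^2\le b_1\alpha^{-1/2-\eta+o(1)}.
$$

By Markov's inequality, whp $\Phi(\mathbf v_1)=o(\kappa b_1)$. Also $\lambda|\mathbf v_1-\mathbf v^\circ|^2=o(\kappa b_1)$. Applying (15) to $\hat{\mathbf v}$ and to $\mathbf v_1$, we get

$$
\kappa W\ge F(\mathbf v^\circ)-F(\hat{\mathbf v})\ge F(\mathbf v^\circ)-F(\mathbf v_1)\ge\kappa b_1/2 .
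$$

In particular $\hat{\mathbf v}\ne\mathbf v^\circ$, so (17) holds.

Suppose that $bT<W/2$. Then $y>W/2\ge b_1/4$. On the set $S'=\{\mathbf e\cdot\mathbf z\ge0,\ a(\Delta_n-s)\le y/2\}$, expression (16) is at least $W/4$. So $P_M(S')\le4\kappa$ by (17). But (2) and $a=(1+y)/\Delta_n$ give $P(S')\ge b_1/K$. This is much larger than $\kappa+p_*$, which contradicts Lemma 1.

Hence $b\ge W/(2T)$. Since $a\le(1+W)/\Delta_n$ and $W\ge b_1/2$,

$$
b/a\ge b_1/(KL)=\alpha^{-1/2+\Delta^2/(2\theta_2^2)-\eta-o(1)} .
$$

Cover $[\theta,\theta']$ by finitely many short intervals. On each, take $\theta_1$ to be the right endpoint, with $\theta_2-\theta_1$ and $\eta$ small. This completes the proof of (6). ∎

### E. Proof of Theorem 1(b)

Here

$$
F(\mathbf 0)-F(\mathbf v)=\mathbf v\cdot\bar{\mathbf u}-\Phi(\mathbf v)-\tfrac\lambda2|\mathbf v|^2 .
$$

Define $\Lambda$ by $|\bar{\mathbf u}|=e^{-\Lambda^2/2}$. Then $\Lambda\to\infty$, and both $\lambda$ and $p_*$ are $o(|\bar{\mathbf u}|)$ because $|\bar{\mathbf u}|\ge\sigma$. Fix $\eta\in(0,1/4)$.

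Let $\mathbf v_1$ point along $\bar{\mathbf u}$, with norm $1/(x_1+1)$, where $x_1=(1+\eta)\Lambda$. With $\beta=1/(1+\eta)$ we have $\beta x_1\ge1$, so $(\chi-x_1)_+\le e^{\beta(\chi^2-x_1^2)/2}$. By (11),

$$
\Phi(\mathbf v_1)\le|\mathbf v_1|\,|\bar{\mathbf u}|^{1+\eta}\,E_Me^{\beta\chi^2/2}=o(|\mathbf v_1||\bar{\mathbf u}|),
$$

because the last average has finite mean $1/(1-\beta)$. Consequently,

$$
\hat{\mathbf v}\cdot\bar{\mathbf u}\ge F(\mathbf 0)-F(\mathbf v_1)\ge(1-o(1))\frac{|\bar{\mathbf u}|}{(1+\eta)\Lambda}.\tag{19}
$$

It remains to bound $|\hat{\mathbf v}|$. We may assume $\theta\ge0$, and Theorem 2(a) then gives $R<\eta$. Let $X=Rs+\sqrt{1-R^2}\,G$ and $x=(1-\eta)\Lambda$.

If $R\le0$, the event $\{X\ge x\}$ contains $\{-s\ge|R|x+\Delta_n,\ G\ge\sqrt{1-R^2}\,x\}$. If $0<R<\eta$, it contains $\{s\ge0,\ G\ge x/\sqrt{1-\eta^2}\}$. In both cases, (2) gives

$$
P(X\ge x)\ge\exp\Big(-\frac{x^2}{2(1-\eta^2)}-Kx\Big)\ge2|\bar{\mathbf u}|^{1-\eta}.
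$$

Lemma 1 and $F(\hat{\mathbf v})\le F(\mathbf 0)$ now imply

$$
(|\hat{\mathbf v}|x-1)\,|\bar{\mathbf u}|^{1-\eta}\le\Phi(\hat{\mathbf v})\le|\hat{\mathbf v}||\bar{\mathbf u}| .
$$

Thus $|\hat{\mathbf v}|\le1/[(1-2\eta)\Lambda]$. By (19), the cosine of the angle between $\hat{\mathbf v}$ and $\bar{\mathbf u}$ is at least $(1-2\eta)/(1+\eta)-o(1)$. Since $\eta$ is arbitrary, the claim follows. ∎

### F. Proof of Theorem 1(a)

Write $(1-h)_+^k=1-kh+\Psi(h)$ and $c_k=k(k-1)>0$. The function $\Psi$ is convex and non-negative, and

$$
\Psi(h)\sim\tfrac12c_kh^2\quad(h\to0),\qquad\Psi(h)\le\tfrac12c_kh^2+K(|h|^3+|h|^{k+3}).
$$

The quadratic $Q(\mathbf v)=1-k\,\mathbf v\cdot\bar{\mathbf u}+\tfrac12(c_k+\lambda)|\mathbf v|^2$ is minimized at $\mathbf v_1=k\bar{\mathbf u}/(c_k+\lambda)$, and $|\mathbf v_1|\to0$.

The empirical second moment matrix of $(s_\mu,g_\mu)$ tends to the identity. Together with (10) and (11), this gives

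$$
F(\mathbf v_1)\le Q(\mathbf v_1)+o(|\mathbf v_1|^2).
$$

For a lower bound, fix $B>0$. Uniformly over $0<|\mathbf v|\le2|\mathbf v_1|$ and over all $h$,

$$
\Psi(h)\ge(\tfrac12c_k-o(1))\min(h^2,B^2|\mathbf v|^2).
$$

Put $X=\mathbf v\cdot\mathbf u/|\mathbf v|$, so that $EX^2=1$ and $EX^4\le K$. By Lemma 1,

$$
E_M\min(X^2,B^2)=\int_0^B2x\,P_M(|X|\ge x)\,dx\ge1-K/B^2-o(1).
$$

Since $B$ is arbitrary, $F(\mathbf v)\ge Q(\mathbf v)-o(|\mathbf v_1|^2)$ throughout this ball.

For any fixed $\eta\in(0,1)$, it follows that $F>F(\mathbf v_1)$ on the sphere $|\mathbf v-\mathbf v_1|=\eta|\mathbf v_1|$. By convexity, $\hat{\mathbf v}$ lies inside that sphere, and its angle with $\bar{\mathbf u}$ is at most $\arcsin\eta$. ∎
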